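# The Speed Limit of Safe Exploration under Uncertain Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimization over an unknown polytope in $\mathbb R^d$ whose constraints can be measured only with noise, and only within distance $r_0$ of the polytope. We determine how many measurements it takes merely to cross the polytope safely. Let $\sigma$ be the noise level, $\Lambda$ the radius of the polytope, and $s(\rho)$ the largest slack available within distance $\rho$ of the starting point. For every concave nondecreasing profile $s$, every safe learner needs
$$\Omega\Big(\sigma^2d^2\int_{r_0}^{\Lambda}\frac{d\rho}{\rho\,s(\rho)^2}\Big)$$
measurements in the worst case. This holds for a known linear objective, constant accuracy, and $O(d^2\log(\Lambda/r_0))$ constraints. In the noisy regime, one algorithm matches the bound for all profiles up to an absolute constant. In particular, from a starting point with slack $\tau$, each doubling of the explored radius costs $\Theta(\sigma^2d^2/\tau^2)$ new measurements. We also show that this work is inherently sequential: allowing only $B$ batches multiplies the cost by $(\Lambda/r_0)^{\Theta(1/B)}$. The lower bounds use a self-similar polytope that hides $\Omega(d)$ new bits at each length scale.

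## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal D}f(x),\qquad \mathcal D=\{x\in\mathbb R^d:Ax\le b\},\tag{1}$$
where $f$ is smooth and $(A,b)$ is unknown. The learner is given one feasible point and a noisy feasibility oracle (NFO), which reports $Ax-b$ plus noise. Its iterates must stay in $\mathcal D$. Its NFO queries may leave $\mathcal D$ by at most an *exceeding margin* $r_0$. Usmanova, Krause and Kamgarpour [2] introduced this model for convex objectives, and Fereydounian, Shen, Mokhtari, Karbasi and Hassani [1] extended it to non-convex ones.

Both papers probe at distance $r_0$ from the current iterate, so their NFO bounds contain the product of $r_0^{-2}$ and a power of the inverse accuracy $1/\epsilon$. A learner could instead probe the whole region it has certified, and use the answers to certify a larger one. Since the constraints are linear, one might even hope that a single start-up cost, independent of the size of $\mathcal D$, would suffice. This leads to the question:

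> *How fast can the region that is known to be safe grow?*

The answer is expressed through the shrunk polytopes $\mathcal D_\tau=\{x:Ax+\tau\mathbf 1\le b\}$, which [1] uses as a proof device called geometric shrinkage. The distance from the starting point to $\mathcal D_\tau$, as a function of $\tau$, determines the minimax cost.

| Ref. | Type | NFO queries |
|---|---|---|
| [2] | upper bound, convex $f$ | $\tilde O(d^3r_0^{-2}\epsilon^{-2})$ |
| [1] | stated upper bound, exact gradients | $\tilde O(d^2r_0^{-2}\epsilon^{-2})$ |
| [1] | stated upper bound, stochastic gradients | $\tilde O(d^2r_0^{-2}\epsilon^{-4})$ |
| This paper | minimax, some point has slack $\tau$ | $\Theta\big(d^2\tau^{-2}(r_0^{-2}+\epsilon^{-2})\big)$ |
| This paper | minimax, the start has slack $\tau$ | $\Theta\big(d^2\tau^{-2}(\log(1/r_0)+\epsilon^{-2})\big)$ |

*Table 1. The noise level, radius and gradient bound are set to 1. The first three rows omit polytope-dependent factors.*

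**Our contributions.** The main result is the lower bound in the abstract (Theorem 1), which applies to all adaptive randomized learners. The same construction gives a trade-off between queries and batches (Theorem 2). A simple expansion algorithm (Theorem 3) shows that the first bound is tight, and that the second is tight up to the constant in its exponent. Together with a classical $\epsilon^{-2}$ term, this gives the minimax NFO complexity (Theorem 4).

We do not use the guarantees of [1]. Proposition 1 shows that its Reliable Frank-Wolfe algorithm, as written, can need exponentially many queries on non-convex objectives.

**Related work.** Usmanova et al. [3] noted the absence of lower bounds for safe convex black-box optimization. The closest lower bounds we know concern bandits and Markov decision processes.

- Pacchiano, Ghavamzadeh and Bartlett [4] prove a regret lower bound containing a term $1/\tau^2$, where $\tau$ is the initial safety gap. This term has no factor of $d$ and no logarithm.
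- Zuo and Stradi [5] isolate an additive cost of improving a safe baseline, tight in the margins up to logarithms.
- Gangrade et al. [6] prove a bound linear in $d$ for testing feasibility, with no safety requirement on the queries.

To our knowledge, neither the factor $d^2$ in the start-up cost nor its recurrence at every scale was known.

Several of our tools come from earlier work. The $d^2/\epsilon^2$ term is the linear bandit lower bound [7, 8] moved into a constraint; a similar embedding appears in [9]. Counting only the information gathered before a committing action is the theme of Saligrama [10]. Li, Wang and Zhou [11] use a multi-scale parameter to gain a logarithm for linear bandits with changing action sets. In our construction the set is fixed, and safety forces the learner through the scales. The measurement design is a volumetric spanner [12, 13]. Growing a certified set is the principle behind SafeOpt [14], and shrunk sets enter the regret upper bounds of [15].

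**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(\rho)$ for the closed ball of radius $\rho$ about $0$, and $[k]=\{1,\dots,k\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $c$ and $C$ involve only absolute constants.

## 2 Problem Formulation

We place the starting point at the origin. The $m$ constraints have *slacks* $g_i(x)=b^i-\langle a^i,x\rangle$. Put $g=\min_ig_i$, so that $\mathcal D_\tau=\{g\ge\tau\}$. Let
$$\mathcal D^+=\mathcal D+\mathbb B(r_0),\qquad \kappa=\Lambda/r_0 .$$

**Assumption 1.** $0\in\mathcal D\subseteq\mathbb B(\Lambda)$.

**Assumption 2.** On $\mathcal D$, the gradient of $f$ is $L$-Lipschitz and has norm at most $M$.

**Assumption 3.** An NFO query at $x$ returns $Ax-b+\theta$. The entries of $\theta$ are centered and $\sigma$-sub-Gaussian, and they are independent of each other and of the past.

A run is *successful* if:

1. every NFO query lies in $\mathcal D^+$;
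2. every gradient query, and the output $\hat x$, lies in $\mathcal D$;
3. the Frank-Wolfe gap $V_{\mathcal D}(\hat x)=\max_{v\in\mathcal D}\langle\nabla f(\hat x),\hat x-v\rangle$ is at most $\epsilon$.

A learner *solves* a class with budget $N$ if, on every instance in the class, it succeeds using at most $N$ NFO queries with probability at least $9/10$. Gradients are exact unless stated otherwise. A learner *uses $B$ batches* if its NFO queries form at most $B$ groups, each chosen in full before any of its answers is seen.

## 3 Algorithm

Algorithm 1 computes an inner approximation $\hat{\mathcal D}$ of $\mathcal D$ without looking at $f$. It uses a subroutine $\mathrm{Measure}(S,\nu)$, which estimates all slacks to accuracy $\nu$ on a set $S$ in one batch.

The subroutine picks $2(d+1)$ points $x_t\in S$, with repetitions allowed, that maximize $\det\sum_t(x_t,1)(x_t,1)^\top$. It queries each point
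$$n=\big\lceil4\sigma^2\nu^{-2}\big(d+1+\log(m/\delta')\big)\big\rceil$$
times. It then returns the least squares estimates $\hat g_i$ and their minimum $\hat g$.

**Algorithm 1 (Safe Expansion).**
*Input:* $r_0$, $\Lambda$, a bound $\tau_0>0$, a growth factor $q\ge2$, and $\lambda,\delta\in(0,1)$. Set $H=\lceil\log_q\kappa\rceil$ and $\delta'=\delta/(H+2)$.

1. Set $U_0=\mathbb B(r_0)$, $\zeta_0=\tau_0/8$ and $\hat g^0=\mathrm{Measure}(U_0,\zeta_0)$.
2. For $j=0,\dots,H$:
   - Set $S_j=\{x\in U_j:\hat g^j(x)\ge\zeta_j\}$ and $O_j=\{x\in U_j:\hat g^j(x)\ge-\zeta_j\}$.
   - Set $\zeta_{j+1}=(\max_{U_j}\hat g^j-\zeta_j)/8$.
   - If $j<H$, set $U_{j+1}=qO_j$ and $\hat g^{j+1}=\mathrm{Measure}(S_j,\zeta_{j+1}/(6q))$.
3. Set $\zeta=\lambda\zeta_{H+1}$ and $\hat g=\mathrm{Measure}(S_H,\zeta/3)$.

*Return* $\hat{\mathcal D}=\{x\in O_H:\hat g(x)\ge\zeta\}$.

Any method for a known convex set can then be run on $\hat{\mathcal D}$. We count queries only, and do not claim that the design step runs in polynomial time.

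## 4 Analysis

We introduce the complexity measure, outline the two arguments, and then state the results. Full proofs are in the appendices.

**Definition 1 (Shrinkage profile).** The shrinkage profile of an instance is
$$s_{\mathcal D}(\rho)=\max_{\|x\|\le\rho}g(x)=\max\{\tau:\operatorname{dist}(0,\mathcal D_\tau)\le\rho\}.$$
This function is concave and nondecreasing. A *profile* is any concave nondecreasing $s:[0,\infty)\to[0,\infty)$ that is constant on $[\Lambda,\infty)$ and has $s(r_0)>0$. The class $\mathcal P(s,m)$ consists of the instances that satisfy Assumptions 1–3, have at most $m$ constraints, and have $s_{\mathcal D}\ge s$. Finally, set
$$I(s)=\int_{r_0}^\Lambda\frac{d\rho}{\rho\,s(\rho)^2}.$$

By concavity, $s(\rho)/\rho$ is nonincreasing. The last two rows of Table 1 correspond to two particular profiles.

- The profile $s(\rho)=\tau\min\{\rho/\Lambda,1\}$ says exactly that $\mathcal D_\tau\ne\emptyset$. Here $I(s)=(\kappa^2-1)/(2\tau^2)$.
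- The profile $s\equiv\tau$ says that the starting point has slack at least $\tau$. Here $I(s)=\tau^{-2}\log\kappa$.

### 4.1 Safety Analysis

Convexity gives $\mathcal D\cap\mathbb B(2\rho)\subseteq2(\mathcal D\cap\mathbb B(\rho))$. Affine estimates therefore extend from one scale to the next with a constant loss, however thin $\mathcal D$ is. Accuracy of order $s(\rho)$ suffices at scale $\rho$, and costs about $\sigma^2d^2/s(\rho)^2$ queries. Summing over the scales gives $\sigma^2d^2I(s)$.

### 4.2 Lower Bound Analysis

It is not enough to argue that feasible queries are uninformative. A single call to $\mathrm{Measure}(\mathcal D,\tau)$ uses only feasible queries, and its cost does not depend on $\kappa$. The proof must use the fact that the learner does not yet know which queries are feasible.

Take a cone over a product of $k\asymp d$ discs, $|y_i|\le w+1$. Add one unknown constraint $\frac1k\sum_i\operatorname{Re}(\bar p_iy_i)\ge w-1$, where each $p_i$ lies on the unit circle. A feasible point at height $w$ determines $p$ to precision $w^{-1/2}$. Conversely, feasibility keeps $y$ within about $\sqrt w$ of $wp$. The next digit of a typical $p_i$ therefore changes a measurement by only $O(1/k)$, whatever the height. So each constant-factor gain in height costs $\Omega(\sigma^2k^2)$ new queries.

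Replacing the discs by polygons would take $\sqrt\kappa$ sides per disc. To avoid this, we stop after $O(\log d)$ digits and restart the construction inside the narrow cone that remains. One extra coordinate imposes the profile $s$.

### 4.3 Main Results

**Theorem 1 (Speed limit).** *Let $d\ge4$, $\kappa\ge2^{20}$, $m\ge Cd^2\log\kappa$ and $\epsilon\le M\Lambda/16$. For every profile $s$, every learner that solves $\mathcal P(s,m)$ with budget $N$ has*
$$N\ge c\,\sigma^2d^2I(s).$$
*This holds even for Gaussian noise and one fixed, known, linear objective.*

For example, take $\sigma=1$, $s\equiv1$ and $\kappa=2^d$. Then $\Omega(d^3)$ queries are needed on polytopes with $O(d^3)$ constraints. A learner free to query all of $\mathbb B(\Lambda)$ would need only $O(d^2)$ at the same accuracy $M\Lambda/16$.

**Theorem 2 (Batches).** *In the setting of Theorem 1, let $s\equiv\tau$. If the learner uses $B$ batches, then*
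$$N\ge c\,\frac{\sigma^2d^2}{\tau^2}\,\kappa^{c/B}\log\kappa .$$

Attaining the rate of Theorem 1 therefore takes $\Omega(\log\kappa)$ batches. We next state the upper bound.

**Theorem 3 (Safe expansion).** *Suppose Assumptions 1 and 3 hold, $\kappa\ge2$ and $0<\tau_0\le s_{\mathcal D}(r_0)$. Put $\gamma=s_{\mathcal D}(\Lambda)$ and $d'=d+\log(m/\delta')$. Algorithm 1 uses $H+2$ batches. With probability at least $1-\delta$:*

- *the first batch lies in $\mathbb B(r_0)$ and all later batches lie in $\mathcal D$;*
- *$\mathcal D_{\lambda\gamma}\subseteq\hat{\mathcal D}\subseteq\mathcal D$;*
- *the number of queries is*
$$O\Big(dH+\sigma^2dd'\big[\tau_0^{-2}+q^2I(s_{\mathcal D})+(\lambda\gamma)^{-2}\big]\Big).$$

The algorithm needs no information about the profile beyond $\tau_0$. For $B\ge3$, the choice $q=\max\{2,\kappa^{1/(B-2)}\}$ uses at most $B$ batches. In the regime of the next theorem, and at constant accuracy, this matches Theorem 2 up to the constant in the exponent.

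**Theorem 4 (Minimax complexity).** *Let $d\ge4$, $\kappa\ge2^{20}$, $Cd^2\log\kappa\le m\le2^d$ and $\epsilon\le M\Lambda/64$. Let $s$ be a profile with $s(\Lambda)\le\sigma\sqrt d$. The least budget with which $\mathcal P(s,m)$ can be solved satisfies*
$$N^*\asymp\sigma^2d^2\left[\int_{r_0}^\Lambda\frac{d\rho}{\rho\,s(\rho)^2}+\Big(\frac{M\Lambda}{\epsilon\,s(\Lambda)}\Big)^2\right].$$

Algorithm 1 never looks at $f$, so the same NFO budget serves for stochastic gradients. The gradient cost is that of the known-constraint method run on $\hat{\mathcal D}$.

Finally, we explain why an independent upper bound was needed. With exact gradients, Reliable Frank-Wolfe [1] sets $x_{t+1}=x_t+\eta_t(\hat v_t-x_t)$. Here $\hat v_t$ minimizes $\langle\nabla f(x_t),\cdot\rangle$ over the unshrunk least squares estimate of $\mathcal D$.

**Proposition 1.** *For each $d\ge8$ there is an instance on the cube $[-d^{-1/2},d^{-1/2}]^d$, with $L,M,\sigma=O(1)$, that has the following property. For any step sizes in $[0,1]$ and any batch sizes totalling at most $N$, Reliable Frank-Wolfe succeeds at accuracy $\epsilon=1/(2d)$ with probability at most $2dN(7/8)^d$.*

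This is incompatible with Theorems 1 and 2 of [1], which allot polynomially many queries to this instance. The proofs there rescale $(A,b)$ so that $\alpha_{\mathcal D}\max_i\|a^i\|=1/2$, where $\alpha_{\mathcal D}=\sqrt d/\rho_{\min}(\mathcal D)$ in the notation of [1]. That product is invariant under rescaling and is at least $\sqrt d$.

## Conclusion

The factor $r_0^{-2}$ in earlier bounds can be replaced by the additive term $\sigma^2d^2I(s)$, and by nothing smaller. A safe learner must pay again at every length scale, even though the constraints are linear. The lower bounds hold at every noise level, but our upper bound need not match them when $s(\Lambda)>\sigma\sqrt d$. That regime remains open, as does attaining the optimal count in polynomial time.

## Appendix A. Safety Analysis

**Lemma 1.** *If $S$ is compact with nonempty interior, then with probability at least $1-\delta'$, $\mathrm{Measure}(S,\nu)$ satisfies $|\hat g_i-g_i|\le\nu$ on $S$ for all $i$.*

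*Proof.* Let $X$ have rows $v_t=(x_t,1)$ and let $V=X^\top X$, which is invertible. The $2(d+1)$ numbers $v_t^\top V^{-1}v_t$ sum to $d+1$, so one of them is at most $1/2$. Replace the corresponding row by $v=(x,1)$, where $x\in S$. This multiplies $\det V$ by
$$(1-v_t^\top V^{-1}v_t)(1+v^\top V^{-1}v)+(v_t^\top V^{-1}v)^2 .$$
By maximality this factor is at most 1. Hence $v^\top V^{-1}v\le1$.

Let $\bar\theta\in\mathbb R^{2(d+1)}$ hold the averaged noises of constraint $i$. Then
$$|\hat g_i(x)-g_i(x)|=|v^\top V^{-1}X^\top\bar\theta|\le\|\bar\theta\|.$$
The entries of $\bar\theta$ are independent and $\sigma/\sqrt n$-sub-Gaussian, so $\mathbb E\exp(n\|\bar\theta\|^2/(4\sigma^2))\le2^{d+1}$. Markov's inequality gives $\mathbb P\{\|\bar\theta\|>\nu\}\le\delta'/m$. Take a union bound over $i$. ∎

**Proof of Theorem 3.** By a union bound, we may assume that each of the $H+2$ calls is accurate whenever its input is valid. Put $\rho_j=q^jr_0$ and $s_j=s_{\mathcal D}(\rho_j)$. We show by induction that $U_j$ is a convex body and
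$$\mathcal D\cap\mathbb B(\rho_j)\subseteq U_j\subseteq\mathbb B(\rho_j),\qquad \max_i|\hat g^j_i-g_i|\le\zeta_j\ \text{ on }U_j,\qquad0<\zeta_j\le s_j/8.\tag{2}$$

This is clear for $j=0$. Suppose it holds for $j$. Then $S_j\subseteq\mathcal D\cap\mathbb B(\rho_j)\subseteq O_j$ and $\max_{U_j}g=s_j$. Consequently
$$\tfrac3{32}s_j\le\zeta_{j+1}\le\tfrac18s_j.\tag{3}$$

Let $u$ maximize the concave function $\hat g^j$ on $U_j$. Since $\hat g^j(u)\ge7\zeta_j$, the set $S_j$ has nonempty interior and contains both $u$ and $(u+O_j)/2$. Every affine function $\varphi$ satisfies
$$\varphi(x)=2\varphi\big(\tfrac{u+x}2\big)-\varphi(u),\qquad\varphi(qx)=q\varphi(x)-(q-1)\varphi(0).$$
Also $0\in O_j$. So if $|\varphi|\le\nu$ on $S_j$, then $|\varphi|\le3\nu$ on $O_j$ and $|\varphi|\le6q\nu$ on $qO_j$. Apply this to the estimation errors. Together with $\mathcal D\cap\mathbb B(q\rho_j)\subseteq q(\mathcal D\cap\mathbb B(\rho_j))$, it proves (2) for $j+1$.

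At the end, $\mathcal D\subseteq O_H$ and $s_H=\gamma$. The last estimate has error at most $\zeta\le\lambda\gamma/8$ on $O_H$. Hence $\mathcal D_{\lambda\gamma}\subseteq\hat{\mathcal D}\subseteq\mathcal D$.

A call with accuracy $\nu$ costs $O(d+\sigma^2dd'/\nu^2)$. By (3), it remains to show that $\sum_{j<H}s_j^{-2}\lesssim I(s_{\mathcal D})$. For $1\le j<H$, the interval $[\rho_{j-1},\rho_j]$ contributes at least $s_j^{-2}\log2$ to the integral. For $j=0$, use $s_{\mathcal D}\le2s_0$ on $[r_0,2r_0]$. ∎

## Appendix B. An Information Inequality

Consider instances with a common known objective and $\mathcal N(0,\sigma^2)$ noise, indexed by $\xi=(\xi_0,\dots,\xi_{J-1})$ with blocks $\xi_j\in\{0,1\}^k$. Let $\mathbf g_\xi(x)$ be the vector of slacks, and let $\xi^{j,i}$ be $\xi$ with bit $i$ of block $j$ flipped. Define
$$\Delta_j(x)=\sum_{i=1}^k\|\mathbf g_\xi(x)-\mathbf g_{\xi^{j,i}}(x)\|^2 .$$

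Draw $\xi$ uniformly, and halt the learner if it would exceed its budget $N$. Let $\mathcal F_t$ be generated by the learner's random seed and the first $t$ answers. The next query $x_{t+1}$ is $\mathcal F_t$-measurable. The following is a stopped form of Assouad's lemma.

**Lemma 2.** *Fix $j$. Let $n_j$ be an $(\mathcal F_t)$-stopping time no larger than the number of queries made. Let $\hat\xi\in\{0,1\}^k$ be determined by $\mathcal F_{n_j}$ and the blocks other than $\xi_j$. Suppose that, with probability at least $4/5$, the first $n_j$ queries lie in $\mathcal D_\xi^+$ and $\hat\xi$ differs from $\xi_j$ in at most $k/16$ places. Then*
$$\mathbb E\sum_{t\le n_j}\Delta_j(x_t)\,\mathbf 1\{x_t\in\mathcal D^+_\xi\}\ge k\sigma^2 .$$

*Proof.* For fixed $\xi$, let $n^\xi$ be the minimum of $n_j$ and the first $t$ with $x_{t+1}\notin\mathcal D_\xi^+$. This is a stopping time. The event
$$\mathcal E_{\xi,i}=\{n^\xi=n_j,\ \hat\xi_i=\xi_{j,i}\}$$
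belongs to $\mathcal F_{n^\xi}$. The average of $\mathbb P_\xi(\mathcal E_{\xi,i})$ over $(\xi,i)$ is at least $\frac45\cdot\frac{15}{16}=\frac34$.

Write $\xi'=\xi^{j,i}$. The estimator is the same for $\xi$ and $\xi'$, so $\mathcal E_{\xi,i}$ and $\mathcal E_{\xi',i}$ are disjoint. Thus the average of $\mathbb P_{\xi'}(\mathcal E_{\xi,i})$ is at most $1/4$.

The restrictions of $\mathbb P_\xi$ and $\mathbb P_{\xi'}$ to $\mathcal F_{n^\xi}$ therefore have average total variation distance at least $1/2$. By the inequalities of Pinsker and Jensen, their average Kullback–Leibler divergence is at least $1/2$. By the chain rule, this divergence equals
$$\frac1{2\sigma^2}\,\mathbb E_\xi\sum_{t\le n^\xi}\|\mathbf g_\xi(x_t)-\mathbf g_{\xi'}(x_t)\|^2 .$$
Sum over $i$, and note that $x_t\in\mathcal D^+_\xi$ for all $t\le n^\xi$. ∎

## Appendix C. The Hard Polytopes

### C.1 Problem Normalization

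Rescale lengths by $r_0$, and rescale slacks and noise by $s(r_0)$. This leaves $\sigma^2I(s)$ unchanged. We may thus assume
$$r_0=1,\qquad s(1)=1,\qquad\Lambda=\kappa\ge2^{20}.$$
In particular, $1\le s(\rho)\le\rho$ for $\rho\ge1$.

Let $k=\lfloor d/2\rfloor-1\ge d/5$. Write points as $x=(w,z,y)$ with $w,z\in\mathbb R$ and $y\in\mathbb C^k$. If $d$ is odd, add one real coordinate $u$. The Cartesian coordinates of $y$ are the real and imaginary parts of $y_i/\sqrt k$, so
$$\langle y,y'\rangle=\frac1k\sum_i\operatorname{Re}(\bar y_iy_i'),\qquad\|y\|^2=\frac1k\sum_i|y_i|^2 .$$

Fix an integer $h\ge\log_4d$ and set
$$K=2^{16},\qquad\beta=16^{-h-2},\qquad P=4\beta^{-1/2},\qquad R=\beta^{-4}.$$
Then $\beta\le d^{-2}$, $P$ is an integer, and $1/\cos(\pi/P)\le1+\beta$.

Write each integer $j\ge0$ as $j=eh+l$ with $0\le l<h$. We call $e$ the *stage* of $j$. Define
$$T(w)=1+\frac{s(\max\{w,1\})}K,\qquad\psi(w)=\frac w{T(w)},\qquad\phi_j=\frac K2R^e16^l .$$
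The function $T$ is nondecreasing and satisfies $T(w+1)\le2T(w)$. The function $\psi$ increases continuously from $0$ to $\infty$ on $[0,\infty)$. The sequence $\phi_j$ is increasing, and
$$16^j\le2\phi_j/K\le Q^j,\qquad Q=16^{12}.$$

Define the thresholds $W_j=\psi^{-1}(\phi_j)$, and let $J$ be the number of indices with $W_j\le\kappa/16$. Since $\psi(K)\ge K/2$, we have $W_0\le K$ and $J\ge1$. Since $W_j\ge16^j$, we have $J\le\log_{16}\kappa$. The *level* of a point is
$$\operatorname{lev}(x)=\#\{j<J:w\ge W_j\}.$$

### C.2 Construction

Let $E=\lceil J/h\rceil$. Given $\xi=(\xi_0,\dots,\xi_{J-1})$, put $\xi_j=0$ for $j\ge J$. For $0\le e<E$, define $p^e\in\mathbb C^k$ and linear functions $y^e$ of $x$ by
$$p^e_i=\exp\Big(\sqrt{-1}\sum_{l<h}4^{-l}\xi_{eh+l,i}\Big),\qquad y^0=y,\qquad y^{e+1}=\frac{y^e-(1-\beta)w\,p^e}\beta .$$
The function $y^e$ depends only on the bits of stages before $e$. For every $x$ and $\xi$, the triangle inequality gives
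$$\|y^{e+1}\|+|w|\le\beta^{-1}\big(\|y^e\|+|w|\big).\tag{4}$$

The slacks of $\mathcal D_\xi$ are $32K$ times the following functions.

- **Polygon constraints.** For $e<E$, $i\in[k]$ and each $P$-th root of unity $\omega$:
$$1+z+R^{-e}\big(w-\operatorname{Re}(\bar\omega y_i^e)\big).$$
- **Key constraints.** For $e<E$:
$$1+z+R^{-e}\big(\langle p^e,y^e\rangle-(1-2\beta)w\big).$$
- **Profile constraints.** For integers $0\le n\le\log_2\kappa$:
$$K^{-1}s(2^n)(1+2^{-n}w)-z.$$
- **Bounding constraints.** The functions $1+w$, $\ \kappa/8-w$ and $1+z$, together with $1+z\pm u$ if $d$ is odd.

For $h=\lceil\log_4d\rceil$ we have $P\le256d$, so there are $O(d^2\log\kappa)$ constraints.

**Lemma 3.** *We have $0\in\mathcal D_\xi\subseteq\mathbb B(\kappa)$, $\ s_{\mathcal D_\xi}\ge s$ and $\max_{\mathcal D_\xi}w=\kappa/8$. Moreover, $1+z\le3T(w)$ on $\mathcal D_\xi$.*

*Proof.* The last claim follows from the profile constraint with $2^n\le\max\{w,1\}<2^{n+1}$. Since $w\le\kappa/8$, it gives $|z|,|u|,1+z\le\kappa/K$. The polygon constraints of stage 0 give $\|y\|\le(1+\beta)(w+1+z)$. Hence $\mathcal D_\xi\subseteq\mathbb B(\kappa)$.

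All listed functions are at least $1/K$ at the origin. This shows that $0\in\mathcal D_\xi$ and that $s_{\mathcal D_\xi}(\rho)\ge s(\rho)$ for $\rho\le1$.

Given $w\ge0$, set $u=0$ and choose $y$ so that $y^E=0$. We have $y^e=(1-\beta)wp^e+\beta y^{e+1}$. Backward induction gives $|y_i^e|\le w$, and then $\langle p^e,y^e\rangle\ge(1-2\beta)w$. So all polygon and key functions are at least $1+z$. In particular, $w=\kappa/8$ and $z=0$ give a feasible point.

For $1\le\rho\le\kappa$, take instead $w=\rho/16$ and $z=s(\rho)/(32K)$. This point has norm at most $\rho$. Since $s(t)$ is nondecreasing and $s(t)/t$ is nonincreasing,
$$s(2^n)(1+2^{-n}w)\ge s(w)\ge s(\rho)/16 .$$
Every listed function is therefore at least $z$ at this point, and every slack is at least $s(\rho)$. ∎

### C.3 Intermediate Lemmas

Write $w_+=\max\{w,0\}$ and $Z_e=10R^eT(w)$. The first lemma shows that admissible points are aligned with the hidden vectors.

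**Lemma 4.** *For $x\in\mathcal D_\xi^+$ and $e<E$,*
$$\|y^e\|\le(1+\beta)w_++Z_e,\qquad\|y^e-w_+p^e\|^2\le7\beta w_+^2+5w_+Z_e+Z_e^2 .$$

*Proof.* Choose $x'\in\mathcal D_\xi$ with $\|x-x'\|\le1$, and mark its coordinates with primes. By Lemma 3, $1+z'\le3T(w')\le6T(w)$. The polygon and key constraints give
$$\|y'^e\|\le(1+\beta)\big(w'+6R^eT(w)\big),\qquad\langle p^e,y'^e\rangle\ge(1-2\beta)w'-6R^eT(w).$$
Applying (4) to $x-x'$ gives $\|y^e-y'^e\|+|w-w'|\le2\beta^{-e}\le2R^eT(w)$. Also $w\ge-2$, so $w_+-2\le w\le w_+$. Hence
$$\|y^e\|\le(1+\beta)w_++Z_e,\qquad\langle p^e,y^e\rangle\ge(1-2\beta)w_+-Z_e .$$
Expanding the square and using $\|p^e\|=1$, we obtain
$$\|y^e-w_+p^e\|^2\le(6\beta+\beta^2)w_+^2+(4+2\beta)w_+Z_e+Z_e^2.\qquad∎$$

Next, an admissible point above the threshold $W_j$ reveals block $j$.

**Lemma 5.** *For each $j<J$ there is a decoder, depending only on $x$ and the blocks before $\xi_j$, with the following property. If $x\in\mathcal D_\xi^+$ and $\operatorname{lev}(x)>j$, it recovers all but at most $k/16$ bits of $\xi_j$.*

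*Proof.* Let $j=eh+l$. Since $w\ge\phi_jT(w)$, we have $Z_e/w\le20\cdot16^{-l}/K$. Also $\beta\le16^{-l-3}$. Lemma 4 gives
$$\|y^e/w-p^e\|^2\le\Big(\frac7{4096}+\frac{120}K\Big)16^{-l}\le16^{-l-2}.$$

The decoder computes $y^e$, rounds each $y_i^e/w$ to the nearest of the $2^h$ candidates for $p_i^e$, and reports digit $l$. If two candidates differ in digit $l$, their angles differ by an amount between $\frac234^{-l}$ and $\frac43$. They are therefore at least $\frac124^{-l}$ apart. An error in coordinate $i$ thus requires $|y_i^e/w-p_i^e|^2\ge16^{-l-1}$. This can happen for at most $k/16$ coordinates. ∎

In contrast, an admissible query below that threshold carries little information about block $j$.

**Lemma 6.** *If $x\in\mathcal D_\xi^+$ and $\operatorname{lev}(x)\le j<J$, then*
$$\Delta_j(x)\lesssim\frac{s(W_j)^2}k\,16^{-(j-\operatorname{lev}(x))}.$$

*Proof.* Write $j_0=\operatorname{lev}(x)=e_0h+l_0$, $\ j=eh+l$, $\ a=e-e_0\ge0$ and $T=T(w)$. Since $w<W_{j_0}\le W_j$,
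$$T\le2s(W_j),\qquad w_+\le\phi_{j_0}T\lesssim R^{e_0}16^{l_0}T.\tag{5}$$
We also have $\beta^{a+1}\le16^{-(j-j_0)}$, because $j-j_0<(a+1)h$.

Put $Y_n=R^{-n}(\|y^n\|+|w|)$. Lemma 4 and (5) give $Y_{e_0}\lesssim16^{l_0}T\le T/\beta$. By (4),
$$Y_{e_0+n}\lesssim\beta^{3n-1}T\qquad(n\ge0).\tag{6}$$
Flipping a bit of $\xi_j$ does not change $y^{e_0}$. So (6) also holds for each instance $\xi^{j,i}$, whether or not $x$ is admissible for that instance.

Such a flip affects only the key constraint of stage $e$ and the constraints of later stages. We bound their contributions in turn.

*Later stages.* In a stage $e'>e$, the terms depending on $\xi$ have sum of squares $\lesssim(kP+1)Y_{e'}^2$. Sum over $e'>e$ and over the $k$ flips. By (6), the contribution to $\Delta_j$ is
$$\lesssim k^2P\beta^{6a+4}T^2\lesssim\beta^{a+1}T^2/k,$$
where we used $k^3P\beta^3=4k^3\beta^{5/2}\le4$.

*The key constraint when $a\ge1$.* Flip $i$ rotates $p_i^e$ by an angle $\pm4^{-l}$, to a point $\tilde p_i$. The key function changes by
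$$\frac{R^{-e}}k\operatorname{Re}\big(\overline{(\tilde p_i-p_i^e)}\,y_i^e\big).\tag{7}$$
The squares of these changes sum to at most $Y_e^2/k\lesssim\beta^{6a-2}T^2/k\le\beta^{a+1}T^2/k$.

*The key constraint when $a=0$.* Substitute $y_i^e=w_+p_i^e+(y_i^e-w_+p_i^e)$ into (7). We have $|\tilde p_i-p_i^e|\le4^{-l}$ and
$$\big|\operatorname{Re}\big(\overline{(\tilde p_i-p_i^e)}\,p_i^e\big)\big|=1-\cos4^{-l}\le16^{-l}.$$
The squares of the changes therefore sum to at most
$$\frac{2R^{-2e}}k\Big(16^{-2l}w_+^2+16^{-l}\|y^e-w_+p^e\|^2\Big).$$
By Lemma 4, (5) and $\beta16^{l_0}\le1$, we have $\|y^e-w_+p^e\|^2\lesssim R^{2e}16^{l_0}T^2$. The sum is thus $\lesssim16^{-(l-l_0)}T^2/k$. Here $l-l_0=j-j_0$. ∎

Finally, we compare the thresholds with the integral.

**Lemma 7.** $I(s)\lesssim\sum_{j<J}s(W_j)^{-2}$.

*Proof.* The sum is at least $s(W_0)^{-2}\ge K^{-2}$, so we may discard parts of the integral that are bounded by an absolute constant. The points with $s(\rho)\ge\sqrt\rho$ contribute at most 1. The points with $\sqrt\rho<16K$ contribute at most $2\log(16K)$.

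For any other $\rho\in[1,\kappa]$, choose $j\ge0$ with $16KQ^j\le\sqrt\rho<16KQ^{j+1}$. Since $T(\rho/16)\le2\sqrt\rho$,
$$\psi(\rho/16)\ge\sqrt\rho/32\ge\phi_j .$$
Hence $W_j\le\rho/16$, which implies $j<J$ and $s(\rho)\ge s(W_j)$. The points assigned to $j$ therefore contribute at most $2s(W_j)^{-2}\log Q$. ∎

## Appendix D. Proofs of the Main Results

**Proof of Theorem 1.** Use the polytopes $\mathcal D_\xi$ with $h=\lceil\log_4d\rceil$. Let $f$ be $-M$ times the first coordinate, in the original units. By Lemma 3 these instances lie in $\mathcal P(s,m)$. For a linear objective, the Frank-Wolfe gap equals the suboptimality. A successful output therefore has $w\ge\kappa/16$ in normalized units, and so has level $J$.

List the queries in order, followed by the output. For $j<J$, let $n_j$ be the number of queries preceding the first listed point of level greater than $j$. If there is no such point, let $n_j$ count all queries. When the point exists it is $\mathcal F_{n_j}$-measurable, and we apply the decoder of Lemma 5 to it. On a successful run the point exists and lies in $\mathcal D_\xi^+$. So Lemma 2 applies to every $j$.

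Divide the conclusion of Lemma 2 by $s(W_j)^2$ and sum over $j$. A query with $t\le n_j$ has level at most $j$, so Lemma 6 gives
$$k\sigma^2\sum_{j<J}\frac1{s(W_j)^2}\le\mathbb E\sum_t\mathbf 1\{x_t\in\mathcal D^+_\xi\}\sum_{j=\operatorname{lev}(x_t)}^{J-1}\frac{\Delta_j(x_t)}{s(W_j)^2}\lesssim\frac Nk\sum_{n\ge0}16^{-n}.$$
By Lemma 7 and $k\ge d/5$, we conclude that $N\gtrsim\sigma^2d^2I(s)$. ∎

**Remark.** The proof works for every integer $h\ge\log_4d$. If also $h\ge\log_{16}\kappa$, there is only one stage, and only one constraint depends on $\xi$. The bound therefore also holds for a known polytope with $O(d^2+d\sqrt\kappa)$ facets cut by a single unknown constraint. This is the standard setting of safe linear bandits.

**Proof of Theorem 2.** Use the same instances, now with $s\equiv1$ after normalization. Lemma 7 gives $J\gtrsim\log\kappa$. Let $G=\lfloor J/(20B)\rfloor$, and treat the output as an extra final batch.

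For $G\le j<J$, let $n_j$ count the queries preceding the first batch that contains a point of level greater than $j-G$. If there is no such batch, let it count all queries. The whole of that batch is $\mathcal F_{n_j}$-measurable. If it contains a point of level greater than $j$, we decode $\xi_j$ from that point.

Call $j$ *missed* if the run is successful but this batch contains no point of level greater than $j$. The batch is then one of the $B$ query batches, and its highest level lies in $(j-G,j]$. Each batch can account for at most $G$ missed indices. So every run misses at most $BG\le J/20$ indices.

It follows that at most $J/2$ indices are missed with probability greater than $1/10$. Lemma 2 applies to each remaining index in $[G,J)$, and there are at least $9J/20$ of these. A query with $t\le n_j$ has level at most $j-G$. Summing as before,
$$Jk\sigma^2\lesssim\frac Nk\sum_{n\ge G}16^{-n}.$$
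Thus $N\gtrsim\sigma^2d^2J\,16^G\gtrsim\sigma^2d^2\kappa^{c/B}\log\kappa$. Undoing the normalization replaces $\sigma$ by $\sigma/\tau$. ∎

**Proof of Theorem 4.** *Upper bound.* Run Algorithm 1 with $q=2$, $\tau_0=s(r_0)$, $\delta=1/10$ and $\lambda=\epsilon/(4M\Lambda)$. The hypotheses give
$$d'\lesssim d,\qquad\tau_0^{-2}\lesssim I(s),\qquad I(s_{\mathcal D})\le I(s),\qquad\gamma\ge s(\Lambda).$$
They also give $I(s)\ge\log\kappa/(\sigma^2d)$, which absorbs the term $dH$. So the query count is as claimed.

Let $u$ maximize $g$. For $v\in\mathcal D$, the point $(1-\lambda)v+\lambda u$ lies in $\mathcal D_{\lambda\gamma}\subseteq\hat{\mathcal D}$ and is within $2\lambda\Lambda$ of $v$. Hence $V_{\mathcal D}\le V_{\hat{\mathcal D}}+\epsilon/2$ on $\hat{\mathcal D}$.

On a known compact convex set of diameter at most $2\Lambda$, the Frank-Wolfe method stays in the set and reaches gap at most $4\max\{M\Lambda,L\Lambda^2\}/\sqrt{t+1}$ within $t$ steps [16, Theorem 1]. Running it on $\hat{\mathcal D}$ to accuracy $\epsilon/2$ completes a successful run.

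*Lower bound.* Theorem 1 gives the integral term. For the other term, put
$$k=d-1,\qquad\tau=s(\Lambda),\qquad r=\Lambda/4,\qquad\lambda=\frac{64\epsilon}{M\Lambda}\le1.$$
Write $x=(w,y)$ with $y\in\mathbb R^k$, scaled as in Appendix C.1. For $p\in\{\pm1\}^k$, take $f=-Mw$ and the slacks
$$\tau(1\pm y_i/r)\ \ (i\in[k]),\qquad\tau(1+w/r),\qquad\tau\big(1+(\lambda\langle p,y\rangle-w)/r\big).$$
The polytope lies in $\mathbb B(\Lambda)$ and the origin has slack $\tau$, so the instance belongs to $\mathcal P(s,m)$.

The largest feasible $w$ is $(1+\lambda)r$. A feasible point whose signs disagree with $p$ in a fraction $\alpha$ of the coordinates has gap at least $M\lambda r\alpha=16\epsilon\alpha$. A successful output therefore recovers all but $k/16$ of the signs.

On $\mathcal D^+$ we have $\|y\|\le2r$, so
$$\Delta_0(x)=\frac{4\tau^2\lambda^2\|y\|^2}{kr^2}\le\frac{16\tau^2\lambda^2}k .$$
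Lemma 2, with one block and stopping at the end of the run, gives $N\ge k^2\sigma^2/(16\tau^2\lambda^2)$. ∎

**Proof of Proposition 1.** Describe the cube by its $2d$ unit normals, and write $u=\sqrt d\,x$. Let $\chi$ be a fixed smooth nondecreasing function that equals 0 on $(-\infty,\frac14]$ and 1 on $[\frac12,\infty)$. We use a chain function in the style of [17]:
$$f(x)=\frac{F(u)}d,\qquad F(u)=\sum_{j=1}^d(1+u_j)\big(1-2\chi(u_{j-1})\big),\qquad u_0:=1 .$$
With the convention $u_{d+1}=-1$,
$$\partial_jF=1-2\chi(u_{j-1})-2(1+u_{j+1})\chi'(u_j).$$
On the cube these derivatives are bounded, and the Hessian is tridiagonal with bounded entries. So $L,M=O(1)$.

Suppose a feasible point has $u_d<1/2$. The first $j$ with $u_j<1/2$ has $\partial_jF\le-1$, so the gap exceeds $1/(2d)$. Success therefore requires $u_d\ge1/2$.

Let $p=(7/8)^d$. Let each noise entry equal $1-p$ with probability $p$, and $-p$ otherwise. This noise is centered and $\frac12$-sub-Gaussian. Except with probability at most $2dNp$, all entries equal $-p$. Least squares then always returns the cube $|u_j|\le1+\zeta$, where $\zeta=p\sqrt d\le1$. We show that the run cannot succeed on this event.

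Suppose all iterates are feasible and one has $u_d\ge1/2$. Put $t_0=0$, and let $t_j$ be the first time a coordinate of index at least $j$ exceeds $1/4$. Before time $t_j$ we have $\partial_iF=1$ for all $i>j$, so those coordinates are nonpositive up to and including time $t_j$. Thus $u_j\le0$ at time $t_{j-1}$, and $u_j>1/4$ at time $t_j$.

All coordinates of the chosen vertices are at most $1+\zeta\le2$. Hence
$$\prod_{t_{j-1}\le t<t_j}(1-\eta_t)<\frac78\quad\text{for each }j,\qquad\text{so}\qquad\Pi:=\prod_{t<t_d}(1-\eta_t)<p\le\frac\zeta2 .$$
But $\partial_1F\le-1$ throughout the cube, so every chosen vertex has first coordinate $1+\zeta$. At time $t_d$, therefore, $u_1=(1-\Pi)(1+\zeta)>1$. This contradicts feasibility. ∎
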